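\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}

\title{MMS Allocation for Chores with Recomputed Shares:\\
Nearly Linearly Many Disposals Can Be Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform can give each of $n\ge4$ workers with additive costs her maximin share (MMS) by discarding at most $n-3$ chores, however many chores there are (Ma and Wu, 2026). These shares still count the discarded chores, which nobody performs. We ask how many disposals are needed if the shares are recomputed on the chores that remain. We prove that no bound in terms of $n$ exists. For every fixed $n\ge3$ and all large $m$, some instance with $m$ chores and nonnegative additive costs requires $\Omega(m/\log m)$ disposals, which is optimal up to the logarithmic factor. We also determine, up to logarithmic factors, the dependence on the precision of the costs. For fixed $n\ge3$ and integer costs at most $2^b$, the worst-case number of disposals lies between $\Omega(b/\log b)$ and $O(b\log b)$. The same bounds, with $b=\log(1/\eps)$, hold for $(1+\eps)$-MMS under arbitrary nonnegative additive costs. The $\Omega(m/\log m)$ bound extends to donating and duplicating goods, with up to $n$ instances of each good.
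\end{abstract}

\section{Introduction}

A platform that distributes indivisible tasks among workers may cancel a few of them in order to treat everyone fairly. The workers, however, may never see the cancelled tasks. They see the work that is actually handed out, and it is natural for each of them to compare her load with a fair share of that work. Cancelling a task then has two effects: it lightens somebody's load, and it can lower the load that everybody regards as fair.

A standard benchmark for such comparisons is the \emph{maximin share} (MMS) of Budish~\cite{budish}. An agent splits the chores into $n$ bundles, one per agent, so that the most costly bundle is as cheap as possible. The cost of that bundle is her MMS. With two additive agents, divide-and-choose meets both shares. With three or more, an allocation meeting all shares may fail to exist, for goods~\cite{kpw} and for chores~\cite{arsw}.

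A recent line of work repairs this failure by changing the supply. For $m$ additive chores, Barman et al.~\cite{brs} show that $2m/11+n$ disposals suffice. Ma and Wu~\cite{mawu} remove the dependence on $m$ with a bound of $n-3$ for $n\ge4$, and Lin et al.~\cite{lwz} improve this to $\tilde O(n^{3/4})$. For additive goods, Akrami et al.~\cite{akrami} show that $n-2$ extra copies suffice, and Ma and Wu again obtain $n-3$. Farhat~\cite{farhat} shows that $\Omega(\log^* n)$ copies can be necessary.

All these results fix the shares before the supply changes. They therefore do not say that the final allocation is an MMS allocation of the items that it distributes. That requirement is stronger, because removing chores can only lower a share. It also measures how fragile the nonexistence of MMS allocations is. For example, the three-agent counterexample of Feige et al.~\cite{fst} has nine chores, and deleting any one of them leaves an instance that has an MMS allocation~\cite{hsu}. We ask:
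\begin{quote}
\emph{How many chores must be discarded so that the remaining instance admits an MMS allocation? Is this number still independent of $m$?}
\end{quote}

\subsection{Our Results}

We call an allocation \emph{recomputed-MMS} if it meets every agent's MMS for the set of allocated chores. Discarding all $m$ chores trivially achieves this. We show that this trivial bound is within a logarithmic factor of the truth, already for three agents.

\begin{theorem*}[Main result]
For every fixed $n\ge3$ and all sufficiently large $m$, there is an instance with $n$ agents, $m$ chores and nonnegative additive costs in which every recomputed-MMS allocation leaves $\Omega(m/\log m)$ chores unassigned. The implied constant depends on $n$.
\end{theorem*}

For four agents, the worst-case number of disposals thus rises from one~\cite{mawu} to $m^{1-o(1)}$ when the shares are recomputed. We know of no earlier superconstant lower bound for a fixed number of additive agents.

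The costs in our instances are integers of size at most $2^m$, and we show that large numbers are unavoidable. For fixed $n$ and integer costs at most $2^b$, we prove that $O(b\log b)$ disposals suffice, regardless of $m$. Our instances show that $\Omega(b/\log b)$ can be necessary when $n\ge3$. For arbitrary nonnegative additive costs, we obtain the same two bounds for a $(1+\eps)$-approximation of the recomputed shares, with $b=\log(1/\eps)$ (Corollary~\ref{cor:tight}).

For goods, Akrami et al.~\cite[Section~1.2]{akrami} suggest evaluating fairness in the market obtained after adding copies. This is the closest earlier formulation of our question that we know. In Appendix~\ref{sec:goods}, we show that $\Omega(m/\log m)$ copies can then be necessary for every fixed $n\ge3$, in their model where nobody receives two instances of a good.

To prove the main result, we start from a small counterexample and break each of its items into many fragments. We then add a large common weight that acts as a \emph{lock}. Every nearly balanced partition keeps almost all fragments of an item together, and every way of distributing the original items extends to a nearly balanced partition. The main work is to make both properties survive $\Omega(m/\log m)$ adversarial deletions.

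Several ingredients have a history. Combining a common weight with small personal corrections goes back to Kurokawa et al.~\cite{kpw}, and reversing the corrections to pass from goods to chores appears in~\cite{arsw,eg}. Our lock uses an ill-conditioned integer basis; Alon and Vu~\cite{alonvu} use ill-conditioned matrices to force large weights in threshold gates and coin weighing. It also uses Kashin's representations with bounded coefficients~\cite{kashin,lv}, the counting bound for dissociated sets~\cite{levyuster}, and a sample-compression argument in the style of Littlestone and Warmuth~\cite{lw}. Our upper bound finds disjoint sets with equal sums through sunflowers, an idea of Erd\H{o}s and S\'ark\"ozy~\cite{es}.

\subsection{Further Related Work}

When the supply is unchanged, approximation improves as the number of agents grows. For every fixed $\eps>0$ and sufficiently large $n$, additive instances admit $(1-\eps)$-MMS allocations of goods~\cite{fg,lltwz} and $(1+\eps)$-MMS allocations of chores~\cite{lltwz}. A relative loss of $\Omega(1/\log n)$ can be unavoidable~\cite{fg2}. Our approximate bounds concern the opposite regime, where $n$ is fixed and $\eps$ tends to zero.

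For other fairness notions, it is common to judge a partial allocation by the allocated items alone. This is the case for EFX with charity~\cite{cgh,ckms}, where fewer than $n$ donated goods suffice. Dorn et al.~\cite{dorn} study the complexity of deleting few items to obtain a proportional allocation under ordinal preferences. For exact proportionality, a linear lower bound is immediate: identical costs $1,2,4,\ldots$ force every chore to be discarded. No such example works for MMS, since identical agents always have an MMS allocation.

\section{Preliminaries}

An instance consists of agents $N=[n]=\{1,\ldots,n\}$, a set $M$ of $m$ chores, and additive cost functions $c_i:2^M\to\R_{\ge0}$. We write $\Pi_n(R)$ for the set of ordered partitions of $R$ into $n$ possibly empty bundles. Logarithms are to base $2$.

\begin{definition}[MMS]
The maximin share of agent $i$ for a set $R$ of chores is
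\[
\mu_i(R)=\min_{\bS\in\Pi_n(R)}\ \max_{h\in[n]}c_i(S_h).
\]
\end{definition}

Note that $\mu_i(R)\ge c_i(R)/n$, and that $\mu_i(R)\ge c_i(g)$ for every $g\in R$.

\begin{definition}[Recomputed-MMS Allocation]
Let $R\subseteq M$ and $\alpha\ge1$. An allocation $\bX\in\Pi_n(R)$ uses $|M\setminus R|$ \emph{disposals}. It is \emph{$\alpha$-recomputed-MMS} if $c_i(X_i)\le\alpha\,\mu_i(R)$ for all $i\in N$. We omit $\alpha$ when it equals $1$.
\end{definition}

The guarantees of~\cite{brs,mawu,lwz} have $\mu_i(M)$ in place of $\mu_i(R)$. To treat disposals and duplications with a single construction, we use the following notion.

\begin{definition}[Modification]
A \emph{$k$-modification} of $M$ is a set $R$ obtained by choosing $F\subseteq M$ with $|F|\le k$ and replacing each item of $F$ by between $0$ and $n$ labeled instances of it. Every other item has one instance. A partition of $R$ is \emph{proper} if no bundle contains two instances of the same item.
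\end{definition}

Instances inherit the costs, and all other attributes, of their item. Discarding at most $k$ chores gives a $k$-modification in which every partition is proper.

Our starting point is the theorem of Kurokawa et al.~\cite[Theorem~2.1]{kpw} that, for every $n\ge3$, some instance with $n$ agents and additive goods has no MMS allocation. We use it in the following form and call the resulting instance the \emph{core}.

\begin{lemma}\label{lem:core}
For every $n\ge3$, there are an integer $q$, a number $\gamma\in(0,1]$, and additive functions $a_1,\ldots,a_n:2^{[q]}\to\mathbb{Q}$ with $\sum_e|a_i(e)|\le1$ such that the following holds. Writing $\nu_i=\min_{\bP\in\Pi_n([q])}\max_h a_i(P_h)$, every $\bP\in\Pi_n([q])$ satisfies $a_i(P_i)\ge\nu_i+\gamma$ for some $i$.
\end{lemma}

\begin{proof}
Negate the valuations in the cited instance. Each of the finitely many partitions then satisfies $a_i(P_i)>\nu_i$ for some $i$. These strict inequalities survive a small perturbation to rational values, and they survive scaling.
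\end{proof}

\section{Lower-Bound Framework}\label{sec:framework}

We first describe the difficulty in the smallest case, and then reduce the main result to a statement about a single weight function.

\paragraph{Three Agents.}
The classical counterexamples use a common weight $w$ for which several partitions are perfectly balanced. Small corrections make the agents prefer different ones. Simply repeating such an example does not make it robust: three copies of every chore admit a proportional allocation. In fact, perfect balance cannot survive all single deletions. If the weights are integers with greatest common divisor $1$, then $w(M)$ and all the numbers $w(M\setminus\{g\})$ cannot be simultaneously divisible by $3$.

We must therefore work with approximate balance. The weights need to be flexible enough to rebalance after any small deletion. Yet they must not allow the loads to be adjusted freely, because such adjustments could offset the personal corrections. We will arrange a gap: a partition whose imbalance is at most $1/2$ will have imbalance at most a tiny constant $\eta$. The corrections will lie inside this gap.

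\medskip
We now state the theorem and formalize the property that we need.

\begin{theorem}\label{thm:main}
For every $n\ge3$, there is $\kappa_n>0$ with the following property. For all sufficiently large $m$, some instance with $n$ agents, $m$ chores and integer costs $c_i(g)\in[0,2^m]$ has no recomputed-MMS allocation with at most $\kappa_n m/\log m$ disposals.
\end{theorem}

Consider a set $M$ with nonnegative additive weights $w$ and disjoint \emph{groups} $G_1,\ldots,G_q\subseteq M$ of a common size $d$. The items of $G_e$ are the \emph{fragments} of the core item $e$. For a modification $R$ and a bundle $S\subseteq R$, put
\[
f_e(S)=\frac{\text{number of instances of items of $G_e$ in $S$}}{d},
\qquad
\Delta(S)=w(S)-\frac{w(R)}{n}.
\]
Given $\eta>0$, we say that $\bS\in\Pi_n(R)$ \emph{follows} $\bP\in\Pi_n([q])$ if
\[
|\Delta(S_h)|\le\eta
\quad\text{and}\quad
\bigl|f_e(S_h)-\one[e\in P_h]\bigr|\le\eta
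\qquad\text{for all }h\in[n],\ e\in[q].
\]

\begin{definition}[$(k,\eta)$-Lock]
The weighted set $M$ with its groups is a \emph{$(k,\eta)$-lock} if $d\ge nk$, every fragment has weight at least $1$, and every $k$-modification $R$ satisfies the following.
\begin{itemize}
\item[(A)] Every $\bP\in\Pi_n([q])$ is followed by some proper partition of $R$.
\item[(B)] Every $\bS\in\Pi_n(R)$ with $\max_h|\Delta(S_h)|\le1/2$ follows some $\bP\in\Pi_n([q])$.
\end{itemize}
\end{definition}

A lock transfers the failure of MMS from the core to every modification. The sign $s$ below is $+1$ for chores; the case $s=-1$ will give the result for goods.

\begin{lemma}\label{lem:transfer}
Fix a core, put $\lambda=1/(8n)$ and $\eta=\lambda\gamma/5$, and let $M$ be a $(k,\eta)$-lock with $q$ groups. For $s\in\{+1,-1\}$, define the additive functions
\[
c_i(S)=s\,w(S)+\lambda\sum_{e\in[q]}a_i(e)f_e(S).
\]
For every $k$-modification $R$ and every $\bX\in\Pi_n(R)$, there are an agent $i$ and a proper partition $\bS\in\Pi_n(R)$ with $c_i(X_i)>\max_h c_i(S_h)$.
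\end{lemma}

\begin{proof}
Write $\bar w=w(R)/n$. If $\bS$ follows $\bP$, then
\begin{equation}\label{eq:follow}
\bigl|c_i(S_h)-s\bar w-\lambda a_i(P_h)\bigr|\le\eta+\lambda\eta\le2\eta
\qquad\text{for all }i,h.
\end{equation}
Apply (A) to a partition attaining $\nu_i$. This gives agent $i$ a proper partition in which every bundle costs her at most $s\bar w+\lambda\nu_i+2\eta$. If the lemma fails for $\bX$, we therefore have
\begin{equation}\label{eq:assume}
c_i(X_i)\le s\bar w+\lambda\nu_i+2\eta\qquad\text{for all }i\in N.
\end{equation}
Since $d\ge nk$, we have $0\le f_e(X_i)\le2$. Together with $|\nu_i|\le1$, this gives
\[
s\Delta(X_i)\le\lambda+2\eta+2\lambda\le4\lambda=\frac1{2n}.
\]
The numbers $\Delta(X_i)$ sum to zero, so all of them lie in $[-1/2,1/2]$. By (B), $\bX$ follows some $\bP$. Choose $i$ with $a_i(P_i)\ge\nu_i+\gamma$. By \eqref{eq:follow},
\[
c_i(X_i)\ge s\bar w+\lambda\nu_i+\lambda\gamma-2\eta=s\bar w+\lambda\nu_i+3\eta,
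\]
which contradicts \eqref{eq:assume}.
\end{proof}

It remains to find locks with few items. We prove the following lemma in Section~\ref{sec:lock}.

\begin{lemma}\label{lem:lock}
For all $n\ge2$, $q\ge1$ and $\eta>0$, there is $\kappa>0$ such that, for every sufficiently large multiple $d$ of $q+1$, there is a $(\kappa d,\eta)$-lock with $q$ groups of size $d$ and $O_{n,q}(d\log d)$ items. Its weights are integer multiples of $d^{-2}$ in $[0,d^{11d}]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take this lock for the parameters of Lemma~\ref{lem:transfer}, and define the costs with $s=+1$. They are nonnegative, because only fragments are corrected, and a fragment has weight at least $1$ and correction at most $\lambda/d$ in absolute value. By Lemma~\ref{lem:transfer}, no allocation with at most $\kappa d$ disposals is recomputed-MMS.

Multiplying the costs by $d^2$ and by a common denominator of the numbers $\lambda a_i(e)$ makes them integers of size $2^{O(d\log d)}$. Given a large $m$, we can therefore choose $d=\Omega(m/\log m)$ so that there are at most $m$ chores, each of cost at most $2^m$. All constants here depend only on $n$. Finally, we add chores of cost zero until there are exactly $m$; they affect neither costs nor shares.
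\end{proof}

\section{Existence of Locks}\label{sec:lock}

\paragraph{Overview.}
We attach a vector in $\R^d$ to each item, and let the weight of the item be the average of the coordinates. These vectors are typically very long, but the sum over any bundle stays within distance $O(\sigma\sqrt d)$ of one line, where $\sigma$ is a small constant. All vectors are integral, except that the fragments of $e$ carry a small fractional part on a block of $\Omega(d)$ coordinates. A balanced bundle that splits a group would then have to lie at distance $\Omega(\sqrt d)$ from the line. This gives (B).

Modifying $k$ items, on the other hand, creates divisibility problems in only $k$ coordinates and displaces a bundle by only $O(\sqrt k)$. A \emph{reservoir} of $O(d\log d)$ integer vectors can undo any integral displacement up to $\sigma\sqrt d$, even after some of them are lost. This gives (A) for $k$ up to a constant multiple of $d$. We first define the norm in which displacements are measured, then build the reservoir, and finally assemble the lock.

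\medskip
We write $u_1,\ldots,u_d$ for the unit vectors of $\R^d$, $\one$ for their sum, and $\av(x)$ for the average of the coordinates of $x$. Throughout, $d$ is sufficiently large.

\begin{lemma}\label{lem:norm}
There are a basis $\beta_1,\ldots,\beta_d$ of the lattice $\Z^d$ and an inner-product norm $\|\cdot\|_*$ on $\R^d$ such that, for every $x=\sum_p y_p\beta_p\in\R^d$,
\begin{itemize}
\item[(i)] $\|x\|_*\le4\|x\|_2$;
\item[(ii)] $\|\beta_p\|_*\le9d^{-10}$ and $\av(\beta_p)\ge1$ for all $p$;
\item[(iii)] $\|y\|_1\le4d^{11}\|x\|_*$;
\item[(iv)] $|\av(x)|\le2d^{10d}\|x\|_*$ and $\|x-\av(x)\one\|_2\le\|x\|_*+|\av(x)|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $L=d^{10}$, $\beta_1=\one$, and $\beta_p=L\beta_{p-1}+u_p$ for $2\le p\le d$. These $d$ vectors generate $u_2,\ldots,u_d$ and $\one$ over $\Z$, so they form a basis of $\Z^d$. Put
\[
\theta=L^{1-d}\beta_d=\one+\sum_{p=2}^dL^{1-p}u_p,
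\qquad
\tau(x)=\frac{\av(x)}{\av(\theta)},
\qquad
\|x\|_*^2=\|x-\tau(x)\theta\|_2^2+\frac{\tau(x)^2}{L^{2d}}.
\]
The last expression is a positive definite quadratic form. The coordinates of $\theta$ lie in $[1,2]$, so $\|\theta\|_2\le2\sqrt d$ and $|\tau(x)|\le|\av(x)|\le\|x\|_2/\sqrt d$. This gives (i).

For (ii), we have $\|L^{p-1}\theta\|_*=L^{p-1-d}\le1/L$. The vector $L^{p-1}\theta-\beta_p=\sum_{j>p}L^{p-j}u_j$ has Euclidean norm at most $2/L$, so (i) gives $\|\beta_p\|_*\le9/L$. All coordinates of $\beta_p$ are at least $1$.

For (iii), every $z\in\R^d$ can be written as
\[
z=z_1\beta_1+\sum_{p=2}^d(z_p-z_1)(\beta_p-L\beta_{p-1}),
\]
so its coefficients in the basis have $\ell_1$-norm at most $3Ld\|z\|_2$. Apply this to $z=x-\tau(x)\theta$. The remaining part $\tau(x)\theta=\tau(x)L^{1-d}\beta_d$ contributes at most $L\|x\|_*$.

For (iv), we have $|\av(x)|\le2|\tau(x)|\le2L^d\|x\|_*$. Since $\av(x)\one$ is the multiple of $\one$ nearest to $x$, and $\|\theta-\one\|_2\le1$, we also have
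\[
\|x-\av(x)\one\|_2\le\|x-\tau(x)\theta\|_2+|\tau(x)|\,\|\theta-\one\|_2\le\|x\|_*+|\av(x)|.\qedhere
\]
\end{proof}

The reservoir has two parts. The first approximates a target vector. It is a version of Kashin's theorem~\cite{kashin,lv} that tolerates erasures, and we include the short proof.

\begin{claim}\label{clm:coarse}
There is an absolute constant $C$ such that every $d$-dimensional real inner-product space contains vectors $\zeta_1,\ldots,\zeta_r$, where $r=10^4d$, with the following properties.
\begin{itemize}
\item For all $y\in\R^r$, we have $\|\sum_jy_j\zeta_j\|\le C\|y\|_2$.
\item For every $K\subseteq[r]$ with $|K|\le d$ and every $t$ with $\|t\|\le\sqrt d$, there are $y_j\in\{-1,0,1\}$ with $\|t-\sum_{j\notin K}y_j\zeta_j\|\le\sqrt d/2$.
\end{itemize}
\end{claim}

\begin{proof}
We may work in $\R^d$ with the Euclidean norm. Choose $\omega_1,\ldots,\omega_r\in\{\pm1\}^d$ independently and uniformly, and let $\varphi(z)=\min\{|z|,1\}$. For a unit vector $\xi$, the variable $\langle\xi,\omega_j\rangle$ has second moment $1$ and fourth moment at most $3$. Since $\varphi(z)\ge z^2-z^4/4$, we get $\E\varphi(\langle\xi,\omega_j\rangle)\ge1/4$. Let
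\[
Z=\sup_{\|\xi\|_2\le1}\sum_j\bigl(\E\varphi(\langle\xi,\omega_j\rangle)-\varphi(\langle\xi,\omega_j\rangle)\bigr)\ge0.
\]
Let $s_j$ be independent uniform signs. Symmetrization, followed by the contraction inequality for the $1$-Lipschitz function $\varphi$~\cite[Lemmas~26.2 and~26.9]{ssbd}, gives
\[
\E Z\le2\,\E\sup_{\|\xi\|_2\le1}\sum_js_j\varphi(\langle\xi,\omega_j\rangle)
\le2\,\E\Bigl\|\sum_js_j\omega_j\Bigr\|_2\le2\sqrt{rd}=\frac r{50}.
\]
Thus $Z\le r/20$ with probability at least $3/5$. A random $d\times r$ sign matrix has operator norm $O(\sqrt r+\sqrt d)$ with probability at least $1/2$~\cite[Theorem~4.4.5]{hdp}. Fix an outcome with both properties, and set $\zeta_j=(8\sqrt d/r)\,\omega_j$. The first assertion follows.

For every unit vector $\xi$, we have
\[
\sum_{j\notin K}|\langle\xi,\zeta_j\rangle|\ge\frac{8\sqrt d}{r}\Bigl(\frac r4-\frac r{20}-d\Bigr)\ge\sqrt d.
\]
The left side is the support function of the compact convex set $\{\sum_{j\notin K}y_j\zeta_j:|y_j|\le1\}$, which therefore contains $t$. Round the coefficients of $t$ independently to adjacent integers, preserving their expectations. The expected squared error is at most $\frac14\sum_j\|\zeta_j\|_2^2=16d^2/r\le d/4$.
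\end{proof}

The second part produces every small integer vector exactly. Unit vectors would not do, since each would need more than $d$ copies to survive $d$ erasures.

\begin{claim}\label{clm:fine}
There are $O(d\log d)$ vectors $z_j\in[16d^4]^d$ with the following property. For every set $K$ of at most $d$ indices, each $y\in\Z^d$ with $\|y\|_1\le4d^4$ is a combination of the $z_j$ with $j\notin K$, with coefficients in $\{-2,\ldots,2\}$.
\end{claim}

\begin{proof}
Let $Q=[16d^4]^d$ and $\ell=\lceil7d\log d\rceil$, so that $30\ell\le d^2$. Choose $z_1,\ldots,z_{30\ell}\in Q$ independently and uniformly. For an index set $T$, let $A_T$ be the set of points of $Q$ of the form $\sum_{j\in T}y_jz_j$ with $y_j\in\{-1,0,1\}$.

Call a pair $(T,K)$ of index sets of size at most $\ell$ \emph{bad} if $|A_T|\le\frac23|Q|$ and $z_j\in A_T$ for all $j\notin T\cup K$. Conditioning on the vectors indexed by $T$, we see that a given pair is bad with probability at most $(2/3)^{28\ell}$. There are at most $(30\mathrm e)^{2\ell}$ pairs, and $(30\mathrm e)^2(2/3)^{28}<0.1$. We may therefore fix an outcome with no bad pair.

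Given $K$, choose an inclusion-maximal index set $T$, disjoint from $K$, whose $2^{|T|}$ subset sums are distinct. Counting the possible sums gives $2^{|T|}\le(16d^6+1)^d\le d^{7d}$, so $|T|\le\ell$. For $j\notin T\cup K$, maximality gives two distinct subsets of $T\cup\{j\}$ with equal sums. Exactly one of them contains $j$, and hence $z_j\in A_T$. As $(T,K)$ is not bad, we conclude that $|A_T|>\frac23|Q|$.

Both $A_T$ and $A_T+y$ lie in $Q\cup(Q+y)$, which has at most
\[
\Bigl(1+\frac{\|y\|_1}{16d^4}\Bigr)|Q|\le\frac54|Q|
\]
points. The two sets must intersect, so $y$ is a difference of two points of $A_T$.
\end{proof}

We combine the two claims by using the first at $O(\log d)$ scales.

\begin{lemma}\label{lem:reservoir}
For every $\sigma\in(0,1]$, there are $O(d\log d)$ vectors $\rho_j\in\Z^d$ with $\av(\rho_j)\ge0$ and the following properties. The implied constants are absolute.
\begin{itemize}
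\item[(a)] For every index set $J$ and all $y_j\in[-1,1]$, we have $\|\sum_{j\in J}y_j\rho_j\|_*=O\bigl(\sigma\sqrt{\min\{|J|,d\}}+1\bigr)$.
\item[(b)] For every set $K$ of at most $d$ indices, each $t\in\Z^d$ with $\|t\|_*\le\sigma\sqrt d$ is a combination of the $\rho_j$ with $j\notin K$, with coefficients in $\{-2,\ldots,2\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Claim~\ref{clm:coarse} to $(\R^d,\|\cdot\|_*)$. For each \emph{layer} $a=0,\ldots,\lceil8\log d\rceil-1$ and each $j\in[r]$, form a \emph{coarse} vector by rounding the coefficients of $\sigma2^{-a}\zeta_j$ in the basis $(\beta_p)$ to nearest integers. By Lemma~\ref{lem:norm}(ii), each rounding error has norm $O(d^{-9})$, so the norms of all these errors sum to $O(d^{-8}\log d)$. For each $z_j$ from Claim~\ref{clm:fine}, form the \emph{fine} vector $\sum_p(z_j)_p\beta_p$. Its norm is at most $144d^{-5}$.

In (a), the unrounded vectors of layer $a$ contribute at most $C\sigma2^{-a}\sqrt{\min\{|J|,r\}}$, and these bounds form a geometric series. The rounding errors and the fine vectors together contribute at most $1$.

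For (b), apply Claim~\ref{clm:coarse} to the unrounded vectors of layers $0,1,\ldots$ in turn, avoiding the indices in $K$. Layer $a$ reduces the bound on the norm of the remainder from $\sigma2^{-a}\sqrt d$ to half that value. The final remainder has norm at most $d^{-15/2}$. Using the same coefficients on the coarse vectors leaves an integer remainder of norm at most $d^{-7}$. By Lemma~\ref{lem:norm}(iii), its coefficient vector has $\ell_1$-norm at most $4d^4$. Claim~\ref{clm:fine} expresses this remainder through fine vectors outside $K$.

Finally, negate each vector whose average is negative. This preserves (a) and (b).
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:lock}.}
From now on, implied constants depend only on $n$ and $q$. We choose $\sigma$ small in terms of $n,q,\eta$, then $\kappa\le1/n$ small in terms of $n,q,\eta,\sigma$, and finally $d$ large. Put $k=\kappa d\ge1$. Split the coordinates into blocks $B_0,B_1,\ldots,B_q$ of equal size, and let $\chi_e$ be the indicator vector of $B_e$. We create three kinds of items $g$, each with a vector $x(g)\in\R^d$.
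\begin{itemize}
\item \emph{Fragments.} For $e\in[q]$, the group $G_e$ has $d$ items. Their common vector is the point of $n\Z^d-\chi_e/d$ whose coefficients in the basis $(\beta_p)$ lie in $[1,n+1)$.
\item \emph{Residue items.} For $p\in[d]$, there are $n^2$ items of type $p$ if $p\in B_0$, and $n^2+1$ otherwise. Their common vector is the point of $n\Z^d+u_p$ whose coefficients in the basis $(\beta_p)$ lie in $\{0,\ldots,n-1\}$.
\item \emph{Reservoir items.} For each $\rho_j$ from Lemma~\ref{lem:reservoir}, there are $2n^2$ items of type $j$. Their common vector is $n\rho_j$.
\end{itemize}
Let $M$ be the set of these $O(d\log d)$ items. Extend $x$ additively to bundles, and set $w(S)=\av(x(S))$.

All weights are nonnegative multiples of $d^{-2}$, and fragments have weight at least $1$ by Lemma~\ref{lem:norm}(ii). We call fragments and residue items \emph{light}. Each has $\|x(g)\|_*=O(d^{-9})$, so the norms of all light instances in any modification sum to at most $1$. Reservoir items have $\|x(g)\|_*=O(1)$ by Lemma~\ref{lem:reservoir}(a). Lemma~\ref{lem:norm}(iv) therefore bounds every weight by $O(d^{10d})\le d^{11d}$.

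Fix a $k$-modification $R$ with modified set $F$, and put $\bar x=x(R)/n$. Then $\Delta(S)=\av(x(S)-\bar x)$. A residue or reservoir type is \emph{damaged} if it contains an item of $F$; at most $k$ types are damaged. By construction, every $S\subseteq R$ satisfies
\begin{equation}\label{eq:integral}
x(S)+\sum_{e\in[q]}f_e(S)\chi_e\in\Z^d,
\end{equation}
and coordinate $p$ of this vector is congruent modulo $n$ to the number of residue instances of type $p$ in $S$.

For $S=R$, the vector in \eqref{eq:integral} is thus congruent to $\sum_{e\in[q]}\chi_e$ in every coordinate whose residue type is undamaged. Hence
\[
x(R)=n\hat x+\sum_{e\in[q]}\bigl(1-f_e(R)\bigr)\chi_e+\pi,
\]
where $\hat x\in\Z^d$, and $\pi$ has at most $k$ nonzero entries, all in $[1,n-1]$. We have $|1-f_e(R)|\le n\kappa$ and $\kappa\sqrt d\le\sqrt k$, so
\begin{equation}\label{eq:center}
\|\bar x-\hat x\|_2\le2\sqrt k.
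\end{equation}
We now verify the two properties of a lock, beginning with the fact that balanced bundles cannot split a group.

\begin{lemma}\label{lem:B}
The modification $R$ satisfies (B).
\end{lemma}

\begin{proof}
Each reservoir type has at most $2n^3$ instances in $R$. By Lemma~\ref{lem:reservoir}(a), every $S\subseteq R$, including $R$ itself, satisfies $\|x(S)\|_*=O(\sigma\sqrt d+1)$. Suppose that $|\Delta(S)|\le1/2$. Applying Lemma~\ref{lem:norm}(iv) to $x(S)-\bar x$, we obtain
\[
\|x(S)-\bar x-\Delta(S)\one\|_2=O(\sigma\sqrt d+1).
\]
By \eqref{eq:integral} and \eqref{eq:center}, the vector
\[
\Delta(S)\one+\sum_{e\in[q]}f_e(S)\chi_e
\]
is therefore within Euclidean distance $O(\sigma\sqrt d+\sqrt k)$ of $\Z^d$. It equals $\Delta(S)$ on $B_0$ and $\Delta(S)+f_e(S)$ on $B_e$, and every block has $d/(q+1)$ coordinates. Each of these values is consequently within $O(\sigma+\sqrt\kappa)$ of an integer. Since $|\Delta(S)|\le1/2$, we get $|\Delta(S)|=O(\sigma+\sqrt\kappa)$. It follows that each $f_e(S)$ is within $O(\sigma+\sqrt\kappa)$ of a nonnegative integer.

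Apply this to all bundles of a partition $\bS$ as in (B). For each $e$, we obtain $n$ nonnegative integers whose sum is within $O(\sigma+\sqrt\kappa)$ of $f_e(R)$, and hence of $1$. For small $\sigma$ and $\kappa$, one of them equals $1$ and the others equal $0$. Put $e$ in the corresponding bundle $P_h$. All the errors are at most $\eta$ by the choice of $\sigma$ and $\kappa$, so $\bS$ follows $\bP$.
\end{proof}

\begin{lemma}\label{lem:A}
The modification $R$ satisfies (A).
\end{lemma}

\begin{proof}
Given $\bP\in\Pi_n([q])$, we build $\bS$ in three steps.

\emph{Step 1: placing the groups.}
Place the instances of each item of $F$ in distinct bundles, and place all other items of damaged types arbitrarily. Put $G_e\setminus F$ in the bundle $S_h$ with $e\in P_h$. Give each bundle $2n$ items of every undamaged reservoir type. We then have
\begin{equation}\label{eq:fragments}
\bigl|f_e(S_h)-\one[e\in P_h]\bigr|\le\kappa\qquad\text{for all }e,h.
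\end{equation}
The next two steps handle only undamaged residue and reservoir types. They preserve \eqref{eq:fragments}, and the final partition is proper.

\emph{Step 2: correcting residues.}
For $h<n$, consider the vector
\[
x(S_h)+\sum_{e\in[q]}\bigl(f_e(S_h)-\one[e\in P_h]\bigr)\chi_e-\hat x,
\]
which is integral by \eqref{eq:integral}. Adding a residue item of type $p$ to $S_h$ changes it by $u_p$ modulo $n$. For every undamaged residue type $p$, add at most $n-1$ such items to make coordinate $p$ divisible by $n$. This uses at most $(n-1)^2$ items of each type. Put the remaining ones in $S_n$, so that $\bS$ partitions $R$.

The displayed vector now equals $\pi_h-nt_h$, where $t_h\in\Z^d$, and $\pi_h$ has at most $k$ nonzero entries, all in $[1,n-1]$. By \eqref{eq:center} and \eqref{eq:fragments},
\begin{equation}\label{eq:target}
\|x(S_h)+nt_h-\bar x\|_2\le n\sqrt k+\kappa\sqrt d+2\sqrt k=O(\sqrt k).
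\end{equation}

\emph{Step 3: using the reservoir.}
The undamaged reservoir types cancel in $x(S_h)-\bar x$, because they are evenly distributed. What remains comes from light items and from at most $k$ damaged reservoir types, each with a bounded coefficient. Lemma~\ref{lem:reservoir}(a) gives $\|x(S_h)-\bar x\|_*=O(\sqrt k)$. Combining this with \eqref{eq:target} and Lemma~\ref{lem:norm}(i), we obtain $\|t_h\|_*=O(\sqrt{\kappa d})$. This is at most $\sigma\sqrt d$ by the choice of $\kappa$.

By Lemma~\ref{lem:reservoir}(b), we can write $t_h=\sum_jy_{hj}\rho_j$, where $j$ ranges over undamaged types and $y_{hj}\in\{-2,\ldots,2\}$. Redistribute type $j$ so that $S_h$ holds $2n+y_{hj}$ items for $h<n$, and $S_n$ holds $2n-\sum_{h<n}y_{hj}$ items. All these numbers are nonnegative.

This adds $nt_h$ to $x(S_h)$ for each $h<n$. By \eqref{eq:target}, we now have $\|x(S_h)-\bar x\|_2=O(\sqrt k)$ for $h<n$. The same holds for $h=n$, because the $n$ differences sum to zero. Therefore
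\[
|\Delta(S_h)|\le\frac{\|x(S_h)-\bar x\|_2}{\sqrt d}=O(\sqrt\kappa)\qquad\text{for all }h.
\]
Together with \eqref{eq:fragments}, this shows that $\bS$ follows $\bP$ when $\kappa$ is small.
\end{proof}

Thus $M$ is a $(\kappa d,\eta)$-lock. This proves Lemma~\ref{lem:lock} and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Disposal Bounds in Terms of Precision}\label{sec:upper}

We next show that independence of $m$ returns once we bound either the size of integer costs or the accuracy of the guarantee. Implied constants are absolute, except in Corollary~\ref{cor:tight}.

\begin{theorem}\label{thm:upper}
Consider an instance with $n\ge2$ agents and nonnegative additive costs.
\begin{itemize}
\item[(a)] If all chore costs are integers at most $W$, where $W\ge1$, then there is a recomputed-MMS allocation with $O(n^2\ell\log(n\ell))$ disposals, where $\ell=\lceil\log(nW)\rceil$.
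\item[(b)] For every $\eps\in(0,1/2]$, there is a $(1+\eps)$-recomputed-MMS allocation with $O(n^2\ell\log(n\ell))$ disposals, where $\ell=\lceil\log(n/\eps)\rceil$.
\end{itemize}
\end{theorem}

We use two known results. First, round-robin gives each agent a bundle that costs her at most $1/n$ of her total cost, plus the cost of one chore~\cite{aciw} (see also~\cite[Lemma~3.3]{mawu}). The second is the following form of the sunflower bound of Alweiss et al.~\cite{alwz}.

\begin{lemma}[{\cite[Theorem~1]{bcw}}]\label{lem:sunflower}
There is an absolute constant $C_0\ge1$ such that, for all integers $n,t\ge2$, every family of at least $(C_0n\log t)^t$ distinct $t$-element sets contains $n$ sets whose pairwise intersections are all equal.
\end{lemma}

It lets us divide almost all chores into bundles that every agent considers equal.

\begin{lemma}\label{lem:equal}
In the setting of Theorem~\ref{thm:upper}(a), all but $O(n^2\ell\log(n\ell))$ chores can be partitioned into bundles $Y_1,\ldots,Y_n$ with $c_i(Y_1)=\cdots=c_i(Y_n)$ for every $i\in N$.
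\end{lemma}

\begin{proof}
Put $t=4n\ell$ and start with empty bundles. Suppose that $s\ge2C_0nt\log t$ chores are still unassigned. They have at least $(s/t)^t\ge2^t(C_0n\log t)^t$ subsets $T$ of size $t$. The cost vector $(c_i(T))_{i\in N}$ takes at most
\[
(tW+1)^n\le(4\ell\,2^\ell+1)^n\le2^t
\]
values. By Lemma~\ref{lem:sunflower}, there are $n$ distinct subsets with the same cost vector whose pairwise intersections all equal one set. Removing that set leaves $n$ disjoint nonempty sets with equal cost vectors. Add one of them to each bundle, and repeat. The process stops with fewer than $2C_0nt\log t$ chores unassigned.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (a), give $Y_i$ to agent $i$, and let $R=\bigcup_hY_h$. Then $c_i(Y_i)=c_i(R)/n\le\mu_i(R)$.

For (b), an agent with total cost zero can take every chore, so we may normalize $c_i(M)=1$ for all $i$. Let $\delta=(\eps/n)^{C_1}$ for a large absolute constant $C_1$. Call a chore \emph{large} if it costs some agent more than $\delta$. There are at most $n/\delta$ large chores. Round their costs down to multiples of $\delta^2/n$; this changes the cost of any bundle by at most $\delta$.

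Apply Lemma~\ref{lem:equal} to the rounded large chores with $W=n/\delta^2$, and let $D$ be the set of unassigned large chores. Since $\log(nW)=O(C_1\ell)$, the size of $D$ is as claimed. In particular, $|D|+1=O(C_1^2(n/\eps)^5)$, with a constant independent of $C_1$. As $n/\eps\ge4$, a sufficiently large $C_1$ ensures
\begin{equation}\label{eq:delta}
4n\delta\,(|D|+1)\le\eps^2.
\end{equation}
Allocate the chores that are not large by round-robin. With $R=M\setminus D$, the combined allocation satisfies $c_i(X_i)\le c_i(R)/n+2\delta$ for every $i$.

If $c_i(R)\ge2n\delta/\eps$ for all $i$, then $c_i(X_i)\le(1+\eps)c_i(R)/n\le(1+\eps)\mu_i(R)$, and we are done. Otherwise, by \eqref{eq:delta}, some agent $i$ has $c_i(R)<\eps/(2|D|+2)$. Then $c_i(D)>1/2$, so some $g\in D$ has $c_i(g)>1/(2|D|)$. We return $g$ and give all of $R\cup\{g\}$ to agent $i$. Her cost is at most $(1+\eps)c_i(g)\le(1+\eps)\mu_i(R\cup\{g\})$, and the other agents receive nothing.
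\end{proof}

\begin{corollary}\label{cor:tight}
Fix $n\ge3$, and consider nonnegative additive costs on any number of chores. As $b\to\infty$, the worst-case number of disposals lies between $\Omega(b/\log b)$ and $O(b\log b)$ for each of the following goals:
\begin{itemize}
\item a recomputed-MMS allocation, when all chore costs are integers at most $2^b$;
\item a $(1+2^{-b})$-recomputed-MMS allocation, with no further restriction on the costs.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds. For the lower bounds, take the instance of Theorem~\ref{thm:main} with $m=\lfloor b/2\rfloor$. All its bundle costs and shares are integers at most $m2^m<2^b$. Every $(1+2^{-b})$-recomputed-MMS allocation is therefore recomputed-MMS.
\end{proof}

\section{Conclusion and Future Directions}

We showed that disposal bounds depending only on $n$ rely on computing the shares before any chore is removed. With recomputed shares and any fixed $n\ge3$, the worst-case number of disposals for additive costs is nearly linear in the number of chores. It is also nearly linear in the bit length of integer costs.

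The main open question is whether the logarithm in Theorem~\ref{thm:main} can be removed, so that a constant fraction of the chores must be discarded. It enters our proof through the size of the reservoir in Lemma~\ref{lem:reservoir}. We have also made no attempt to optimize the dependence on $n$, and our lower bound says nothing when $m$ is small relative to $n$. It would be interesting to determine the answer when $m$ is linear in $n$.

\section*{Declaration for the Use of AI}
This paper was produced by an AI system. Its proofs have not been checked by a human referee or by a proof assistant.

\appendix
\section{Recomputed MMS with Goods Duplications and Donations}\label{sec:goods}

We now consider goods with nonnegative additive valuations $v_i$. A modification may donate some goods and duplicate others. In the models of~\cite{akrami,mawu}, no agent receives two instances of a good. At most $n$ instances of each good are then allocated, so adding $k$ copies in either model gives a $k$-modification.

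\begin{definition}[MMS for Goods]
The maximin share of agent $i$ for a modification $R$ is the maximum of $\min_hv_i(S_h)$ over all proper partitions $\bS\in\Pi_n(R)$.
\end{definition}

Allowing improper partitions could only raise these shares, so the following lower bound holds under that convention too.

\begin{theorem}\label{thm:goods}
For every $n\ge3$, there is $\kappa_n>0$ such that, for all sufficiently large $m$, some instance with $n$ agents, $m$ goods and integer values $v_i(g)\in[0,2^m]$ has the following property. No $(\kappa_nm/\log m)$-modification $R$ has an allocation, proper or not, that gives every agent at least her maximin share for $R$.
\end{theorem}

\begin{proof}
Take the lock used for Theorem~\ref{thm:main}, apply Lemma~\ref{lem:transfer} with $s=-1$, and set
\[
v_i(S)=-c_i(S)=w(S)-\lambda\sum_{e\in[q]}a_i(e)f_e(S).
\]
These values are nonnegative, since fragments have weight at least $1$. Completing a partial allocation hurts nobody, so it suffices to consider $\bX\in\Pi_n(R)$ for a $\kappa d$-modification $R$. Lemma~\ref{lem:transfer} gives an agent $i$ and a proper partition $\bS$ of $R$ with $v_i(X_i)<\min_hv_i(S_h)$. This agent receives less than her share. We scale the values, choose $d$, and pad with goods of value zero as in the proof of Theorem~\ref{thm:main}.
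\end{proof}

The exact upper bound also carries over.

\begin{theorem}
Let $n\ge2$, suppose that the values of all goods are integers in $[0,W]$ with $W\ge1$, and put $\ell=\lceil\log(nW)\rceil$. We can obtain a modification that has a proper MMS allocation either by donating $O(n^2\ell\log(n\ell))$ goods, or by adding $n-1$ copies of each of $O(n^2\ell\log(n\ell))$ goods.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:equal} to the valuations. Either donate the unassigned goods, or give every agent one instance of each of them. In both cases, agent $i$ receives value exactly $v_i(R)/n$, where $R$ is the resulting modification. This is at least her maximin share for $R$.
\end{proof}

\end{document}
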